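\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\SE}{\ensuremath{\mathsf{SE(3)}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\emax}{e_{x_{\max}}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf A Short Proof of Ultimate Boundedness\\ for Robust Quadrotor Tracking on \SE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Lee, Leok, and McClamroch that the tracking errors of their robust geometric quadrotor controller are uniformly ultimately bounded. The gain conditions, the ultimate bound, and the assumption that the controller is well defined along the motion are unchanged. The sum of the translational and rotational Lyapunov functions is replaced by a quotient, so that an estimate on a single level set covers arbitrary initial position and velocity errors. The initial attitude and angular velocity errors must lie in an explicit set, which contains the set covered by the original argument. The original statement leaves the initial angular velocity free; an example shows that it has to be restricted.
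\end{abstract}

\section{INTRODUCTION}

A quadrotor unmanned aerial vehicle (UAV) produces thrust along one body-fixed axis, so its position is controlled through its attitude. An attitude error therefore disturbs the translational motion by a force that grows with the position error itself. This coupling is the main difficulty in the stability analysis.

Tracking controllers on the special Euclidean group $\SE$ were developed by Lee, Leok, and McClamroch~\cite{LLM10}. In~\cite{LLM11}, the same authors added terms that counteract bounded uncertainties, and obtained an explicit ultimate bound for the tracking errors. Their proof adds a translational Lyapunov function $\V_1$ to a rotational one $\V_2$. The derivative of the sum contains a cubic term, which is handled by confining the motion to a domain where the position error is bounded. A third function is introduced for large initial attitude errors.

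The same pattern is followed in later work, for example~\cite{Goo13,Ore26}. Without uncertainties, the analysis is refined in~\cite{Ser24} to give local exponential stability for all positive gains. Other arguments are available for other controllers: a cascade analysis in~\cite{Inv18}, a region of attraction with no restriction on position and velocity in~\cite{Ram18}, and a streamlined proof by sliding variables in~\cite{Lop25}. These do not yield the bound of~\cite{LLM11}, of which we know no proof other than the original.

In this paper, the main theorem of~\cite{LLM11}, its Proposition~3, is proved with the quotient
\begin{align}
\rho=\frac{\V_1}{h-\V_2},\label{eqn:rho}
\end{align}
where $h$ is the level that $\V_1+\V_2$ is meant to reach. Dividing the translational errors by $\sqrt\rho$ places the state on the level set $\V_1+\V_2=h$, where the cubic term is harmless. It follows that, once the attitude has settled, $\rho$ decays exponentially until $\V_1+\V_2\le h$. The position error never has to be confined, no general theorem on ultimate boundedness is invoked, and large attitude errors need no separate argument. In addition, one calculation serves both subsystems and both robust terms.

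The functions $\V_1,\V_2$ and the grouping of terms in their derivatives are taken from~\cite{LLM11}, since they define the constants in the theorem. The quotient \refeqn{rho} is a squared gauge function in the translational variables. Gauges are classical in set invariance~\cite{Bla99}, denominators of this form appear in semiglobal stabilization~\cite{TeePra95}, and the use of linear growth in cascades is standard~\cite{SJK97}. What is new here is the use of \refeqn{rho} to prove this theorem.

One hypothesis differs from the printed statement. That statement does not restrict the initial angular velocity, although its proof applies to a sublevel set of $\V_1+\V_2$. Uniform ultimate boundedness over all of the printed initial conditions is false. We assume only that $\V_2(0)$ lies below an explicit level, which admits that entire sublevel set and all initial positions and velocities.

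The model is recalled in Section~\ref{sec:model}. The attitude and position results are stated in Sections~\ref{sec:att} and~\ref{sec:pos}, and the counterexample is given in Section~\ref{sec:ex}. The main proofs are in the Appendix, and they use no result from the works cited above.

\section{QUADROTOR DYNAMICS MODEL}\label{sec:model}

Let $m>0$ be the mass and $J$ the symmetric positive-definite inertia matrix. Let $x,v\in\Re^3$ be the position and the velocity, $R\in\SO$ the attitude, and $\Omega\in\Re^3$ the body angular velocity. The inputs are the thrust $f\in\Re$ and the moment $M\in\Re^3$, and the motion is governed by
\begin{gather}
\dot x=v,\qquad m\dot v=mge_3-fRe_3+\Delta_x,\label{eqn:trans}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R.\label{eqn:rot}
\end{gather}
Here $g>0$, $\{e_1,e_2,e_3\}$ is the standard basis, $\hat uw=u\times w$, and $\vee$ denotes the inverse of the hat map. The uncertainties satisfy $\|\Delta_x\|\le\delta_x$ and $\|\Delta_R\|\le\delta_R$ for known positive constants. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere. We write $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$ for the least and greatest eigenvalues, and $\|\cdot\|$ for the Euclidean norm and its induced norm.

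The tracking errors are \textit{uniformly ultimately bounded} if, for each bounded set of admissible initial errors, there are constants $C,T$ such that the errors are at most $C$ for all $t\ge0$ and satisfy the stated ultimate bound for all $t\ge T$. These constants may not depend on the particular command or uncertainties.

\section{ATTITUDE CONTROLLED FLIGHT MODE}\label{sec:att}

\subsection{Attitude Tracking Errors}

For an attitude command $R_d(t)\in\SO$, put $\hat\Omega_d=R_d^T\dot R_d$ and $Q=R_d^TR$, and define
\begin{gather*}
\Psi=\tfrac12\tr[I-Q],\qquad e_R=\tfrac12(Q-Q^T)^\vee,\\
e_\Omega=\Omega-Q^T\Omega_d.
\end{gather*}
The following facts are standard~\cite{BulLew05,LLM10}.

\begin{prop}\label{prop:err}
The attitude errors satisfy
\begin{itemize}
\item[(i)] $0\le\Psi\le2$ and $\|e_R\|^2=\Psi(2-\Psi)$;
\item[(ii)] $e_3\cdot Qe_3\ge1-\Psi$;
\item[(iii)] $\dot\Psi=e_R\cdot e_\Omega$ and $\|\dot e_R\|\le\|e_\Omega\|$.
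\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:err}.
\end{proof}

\subsection{Attitude Tracking Controller}

For positive constants $k_R,k_\Omega,c_2,\epsilon_R$, the control moment of~\cite{LLM11} is
\begin{align}
M&=-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega\nonumber\\
&\quad-J(\hat\Omega Q^T\Omega_d-Q^T\dot\Omega_d)+\mu_R,\label{eqn:M}\\
\mu_R&=-\frac{\delta_R^2e_A}{\delta_R\|e_A\|+\epsilon_R},\quad e_A=e_\Omega+c_2J^{-1}e_R.\nonumber
\end{align}
The admissible initial conditions are described by the function
\begin{align*}
\V_2=\tfrac12e_\Omega\cdot Je_\Omega+k_R\Psi+c_2e_R\cdot e_\Omega.
\end{align*}

\begin{prop}{(Ultimate Bound for Attitude Tracking)}\label{prop:att}
Let $0<\psi_2<2$, and define
\begin{gather*}
M_{21}=\frac12\begin{bmatrix}k_R&-c_2\\-c_2&\lambda_m(J)\end{bmatrix},\;
M_{22}=\frac12\begin{bmatrix}\frac{2k_R}{2-\psi_2}&c_2\\c_2&\lambda_M(J)\end{bmatrix},\\
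W_2=\begin{bmatrix}\frac{c_2k_R}{\lambda_M(J)}&-\frac{c_2k_\Omega}{2\lambda_m(J)}\\-\frac{c_2k_\Omega}{2\lambda_m(J)}&k_\Omega-c_2\end{bmatrix}.
\end{gather*}
Assume that the parameters satisfy
\begin{align}
c_2<\min\Big\{&k_\Omega,\;\sqrt{k_R\lambda_m(J)},\nonumber\\
&\frac{4k_\Omega k_R\lambda_m(J)^2}{k_\Omega^2\lambda_M(J)+4k_R\lambda_m(J)^2}\Big\},\label{eqn:c2}
\end{align}
\begin{align}
r\triangleq\frac{\epsilon_R}{\lambda_m(W_2)}<\frac{\lambda_m(M_{21})}{\lambda_M(M_{22})}\psi_2(2-\psi_2),\label{eqn:epsR}
\end{align}
and that the initial errors satisfy
\begin{align}
\V_2(0)<L\triangleq k_R\big(2-\tfrac32r\big).\label{eqn:IC}
\end{align}
Then, under the moment \refeqn{M}, the errors $(e_R,e_\Omega)$ are uniformly ultimately bounded, with ultimate bound
\begin{align}
\|e_R\|^2+\|e_\Omega\|^2\le\frac{\lambda_M(M_{22})}{\lambda_m(M_{21})}\,r.\label{eqn:uubA}
\end{align}
\end{prop}
\begin{proof}
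See Appendix~\ref{app:att}.
\end{proof}

Condition \refeqn{c2} says that $M_{21}$ and $W_2$ have positive diagonal entries and determinants, so both are positive-definite. Comparing eigenvalues with diagonal entries gives
\begin{align}
\lambda_m(M_{21})\le\frac{k_R}{2},\qquad \frac{\lambda_m(M_{21})}{\lambda_M(M_{22})}\le1-\frac{\psi_2}{2}.\label{eqn:diag}
\end{align}
Thus \refeqn{epsR} implies $r<1-\psi_2/2$, and
\begin{align}
\lambda_M(M_{22})r<\lambda_m(M_{21})\psi_2(2-\psi_2)<k_R\psi_2<L.\label{eqn:levels}
\end{align}
The proof in~\cite{LLM11} treats values of $\V_2(0)$ below the second of these four numbers. Condition \refeqn{IC} also admits every attitude with $\Psi(0)<\psi_2$, if $e_\Omega(0)$ is small enough. As $\epsilon_R\to0$, the level $L$ tends to $2k_R$, which is the value of $\V_2$ at a $180^\circ$ attitude error with $e_\Omega=0$.

\section{POSITION CONTROLLED FLIGHT MODE}\label{sec:pos}

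\subsection{Position Tracking Errors}

Let $x_d(t)$ be a smooth position command such that $\|m\ddot x_d-mge_3\|<B$ for a constant $B$. For $c_1>0$, define
\begin{align*}
e_x=x-x_d,\quad e_v=v-\dot x_d,\quad e_B=e_v+\frac{c_1}{m}e_x.
\end{align*}

\subsection{Position Tracking Controller}

For positive constants $k_x,k_v,\epsilon_x$ and $\tau>2$, the commanded force and the thrust are
\begin{align}
A&=-k_xe_x-k_ve_v-mge_3+m\ddot x_d+\mu_x,\label{eqn:A}\\
\mu_x&=-\frac{\delta_x^{\tau+2}\|e_B\|^\tau e_B}{\delta_x^{\tau+1}\|e_B\|^{\tau+1}+\epsilon_x^{\tau+1}},\nonumber\\
f&=-A\cdot Re_3.\label{eqn:f}
\end{align}
A computed attitude $R_c\in\SO$ is chosen with $R_ce_3=-A/\|A\|$; its first column sets the heading. The attitude errors and the moment \refeqn{M} are formed with $R_d=R_c$.\footnote{In the position mode of~\cite{LLM11}, $\mu_R$ is printed inside the parentheses that are multiplied by $-J$. The proof there uses \refeqn{M}, as we do.} As in~\cite{LLM11}, the controller is assumed to be well defined along the motion: $A\neq0$, and the derivatives of $R_c$ required by \refeqn{M} exist and are available exactly.

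Fix $0<\psi_1<1$ and $\emax>0$, and let $\alpha=\sqrt{\psi_1(2-\psi_1)}$. Let $M_{22}'$ be $M_{22}$ with $\psi_1$ in place of $\psi_2$, and define
\begin{gather*}
M_{11}=\frac12\begin{bmatrix}k_x&-c_1\\-c_1&m\end{bmatrix},\quad
M_{12}=\frac12\begin{bmatrix}k_x&c_1\\c_1&m\end{bmatrix},\\
W_1=\begin{bmatrix}\frac{c_1k_x}{m}(1-\alpha)&-\frac{c_1k_v}{2m}(1+\alpha)\\-\frac{c_1k_v}{2m}(1+\alpha)&k_v(1-\alpha)-c_1\end{bmatrix},\\
W_{12}=\begin{bmatrix}\frac{c_1}{m}(B+\delta_x)&0\\B+\delta_x+k_x\emax&0\end{bmatrix},\\
W=\begin{bmatrix}\lambda_m(W_1)&-\frac12\|W_{12}\|\\-\frac12\|W_{12}\|&\lambda_m(W_2)\end{bmatrix},\\
\lo=\min\{\lambda_m(M_{11}),\lambda_m(M_{21})\},\\
\hi=\max\{\lambda_M(M_{12}),\lambda_M(M_{22}')\}.
\end{gather*}
The main result is the following.

\begin{prop}{(Ultimate Bound for Position Tracking)}\label{prop:pos}
Assume that the controller is well defined along the motion, and that its parameters satisfy \refeqn{c2} and
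\begin{align}
c_1<\min\Big\{&k_v(1-\alpha),\;\sqrt{k_xm},\nonumber\\
&\frac{4mk_xk_v(1-\alpha)^2}{k_v^2(1+\alpha)^2+4mk_x(1-\alpha)}\Big\},\label{eqn:c1}
\end{align}
\begin{gather}
\|W_{12}\|^2<4\lambda_m(W_1)\lambda_m(W_2),\label{eqn:gain}\\
\beta\triangleq\frac{\hi\,(\epsilon_x+\epsilon_R)}{\lo\,\lambda_m(W)}<\min\{\emax^2,\alpha^2\}.\label{eqn:eps}
\end{gather}
Let the initial errors satisfy \refeqn{IC}, with $e_x(0)$ and $e_v(0)$ arbitrary. Then $(e_x,e_v,e_R,e_\Omega)$ are uniformly ultimately bounded, with ultimate bound
\begin{align}
\|e_x\|^2+\|e_v\|^2+\|e_R\|^2+\|e_\Omega\|^2<\beta.\label{eqn:uub}
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

The parameter conditions and the bound \refeqn{uub} are exactly those of~\cite[Proposition~3]{LLM11}. The sublevel-set argument there applies when $\V_1+\V_2<\lo\min\{\emax^2,\alpha^2\}$ initially, with $\V_1\ge0$ given in \refeqn{V1} below. Such initial errors satisfy \refeqn{IC}, by \refeqn{levels} with $\psi_2=\psi_1$.

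Our proof also applies without \refeqn{IC} to all solutions that avoid the set
\begin{align}
\{\Psi>1,\;\|e_R\|^2+\|e_\Omega\|^2<r\}.\label{eqn:bad}
\end{align}
In particular, it covers every solution that remains in the domain $\{\Psi<\psi_1,\ \|e_x\|<\emax\}$ where the analysis of~\cite{LLM11} is carried out.

Since \refeqn{IC} does not require $\Psi(0)<1$, the counterpart of~\cite[Proposition~4]{LLM11} is a special case.

\begin{prop}{(Large Initial Attitude Errors)}\label{prop:large}
Let $1<\psi_2<2$, and assume that $r<\alpha^2\lambda_m(M_{21})/\lambda_M(M_{22})$. Then Proposition~\ref{prop:pos} holds with \refeqn{IC} replaced by $\V_2(0)\le k_R\psi_2$.
\end{prop}
\begin{proof}
By \refeqn{diag}, $r<1-\psi_2/2$. Hence $k_R\psi_2<L$, and \refeqn{IC} holds.
\end{proof}

\section{EXAMPLE}\label{sec:ex}

The initial conditions printed in~\cite[Proposition~3]{LLM11} are $\Psi(0)<\psi_1$ and $\|e_x(0)\|<\emax$. We show that these alone do not give \refeqn{uub} uniformly, even without uncertainties. This example is not used in the proofs.

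Take $J=\mathrm{diag}[J_1,J_2,J_3]$, $x_d=0$, $\Delta_x=\Delta_R=0$, the heading $e_1$, and any parameters allowed by Proposition~\ref{prop:pos}. Start from $x=v=0$, $R=I$, $\Omega=\omega e_3$, so that $\Psi(0)=0$ and $e_x(0)=0$. The vehicle hovers and yaws: $x=0$, $A=-mge_3$, $R_c=I$, and $R=\exp(\theta\hat e_3)$, where
\begin{align*}
J_3\ddot\theta=-k_R\sin\theta-k_\Omega\dot\theta+\mu_R\cdot e_3,
\end{align*}
with $\theta(0)=0$ and $\dot\theta(0)=\omega$. This equation is autonomous and globally Lipschitz. Since $e_A\cdot\mu_R\le0$, the calculation in Lemma~\ref{lem} below shows that $\V_2$ is nonincreasing.

As $J_3\ddot\theta+k_\Omega\dot\theta\ge-k_R-\delta_R$, there is a value $\omega=\omega_1>0$ for which $\theta(1)>\pi$. This solution never returns to $\theta=\pi$. Indeed, it would first have a turning point, where $\V_2=k_R\Psi\le2k_R$. At the return, $\V_2=2k_R+\frac12J_3\dot\theta^2$ would force $\dot\theta=0$, but an equilibrium cannot be reached in finite time.

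For $\omega=0$, we have $\theta\equiv0$. By continuous dependence, for every $T\ge1$ there is $\omega\in(0,\omega_1)$ with $\theta(T)=\pi/2$, and then $\|e_R(T)\|^2=1>\beta$. Hence no single time $T$ serves this bounded set of initial conditions.

\appendix

\subsection{Proof of Proposition \ref{prop:err}}\label{app:err}

By Rodrigues' formula, $Q=I+\sin\theta\,\hat n+(1-\cos\theta)\hat n^2$ for an angle $\theta$ and a unit vector $n$. Then $\Psi=1-\cos\theta$, $e_R=n\sin\theta$, and $e_3\cdot Qe_3=1-\Psi\|n\times e_3\|^2$, which give (i) and (ii).

Next, $\dot Q=Q\hat\Omega-\hat\Omega_dQ=Q\hat e_\Omega$, and $\hat e_R$ is the skew-symmetric part of $Q$. Hence $\dot\Psi=-\frac12\tr[\hat e_R\hat e_\Omega]=e_R\cdot e_\Omega$. Taking the skew-symmetric part does not increase the Frobenius norm, so $\sqrt2\|\dot e_R\|\le\|Q\hat e_\Omega\|_F=\sqrt2\|e_\Omega\|$.

\subsection{One Estimate for Both Subsystems}

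\begin{lem}\label{lem}
Let $N$ be symmetric positive-definite, and let $k,k',c,\delta,\epsilon,p>0$. Suppose that $q,w\in\Re^3$ and $\Phi\in\Re$ satisfy $\dot\Phi=q\cdot w$, $\|\dot q\|\le\|w\|$, and
\begin{align*}
N\dot w=-kq-k'w+\Delta+\mu+X,
\end{align*}
where $\|\Delta\|\le\delta$ and
\begin{align*}
s=w+cN^{-1}q,\quad y=\frac{\delta\|s\|}{\epsilon},\quad \mu=-\frac{\delta y^p}{1+y^p}\frac{s}{\|s\|},
\end{align*}
with $\mu=0$ at $s=0$. Then $\V=\frac12w\cdot Nw+k\Phi+cq\cdot w$ satisfies
\begin{align*}
\dot\V&\le-\frac{ck}{\lambda_M(N)}\|q\|^2+\frac{ck'}{\lambda_m(N)}\|q\|\|w\|\\
&\quad-(k'-c)\|w\|^2+s\cdot X+\frac{\epsilon y}{1+y^p}.
\end{align*}
\end{lem}
\begin{proof}
We have $\dot\V=s\cdot N\dot w+kq\cdot w+c\dot q\cdot w$. After substituting $N\dot w$, the terms $kq\cdot w$ cancel:
\begin{align*}
\dot\V&=-cq\cdot N^{-1}(kq+k'w)-k'\|w\|^2+c\dot q\cdot w\\
&\quad+s\cdot(X+\Delta+\mu).
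\end{align*}
It remains to use $\dot q\cdot w\le\|w\|^2$ and $s\cdot(\Delta+\mu)\le\delta\|s\|/(1+y^p)=\epsilon y/(1+y^p)$.
\end{proof}

The terms $\mu_R$ and $\mu_x$ have this form, with $p=1$ and $p=\tau+1$, respectively. In particular, $\|\mu_R\|\le\delta_R$ and $\|\mu_x\|\le\delta_x$.

\subsection{Proof of Proposition \ref{prop:att}}\label{app:att}

\paragraph{Attitude Error Dynamics}
The derivative of $Q^T\Omega_d$ is $Q^T\dot\Omega_d-\hat\Omega Q^T\Omega_d$, so \refeqn{rot} and \refeqn{M} give
\begin{align*}
J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+\Delta_R+\mu_R.
\end{align*}
By Proposition~\ref{prop:err}(iii), Lemma~\ref{lem} applies with $(q,w,\Phi,N)=(e_R,e_\Omega,\Psi,J)$ and $X=0$. With $z_2=[\|e_R\|,\|e_\Omega\|]^T$ and $y=\delta_R\|e_A\|/\epsilon_R$, it yields
\begin{align}
\dot\V_2\le-\lambda_m(W_2)\|z_2\|^2+\frac{\epsilon_Ry}{1+y}.\label{eqn:V2dot}
\end{align}
By Proposition~\ref{prop:err}(i), $\|e_R\|\le\sqrt{2\Psi}$ everywhere, and $\Psi\le\|e_R\|^2/(2-\psi_2)$ if $\Psi\le\psi_2$. Therefore
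\begin{gather}
\V_2\ge\lambda_m(M_{21})(2\Psi+\|e_\Omega\|^2)\ge\lambda_m(M_{21})\|z_2\|^2,\label{eqn:V2lo}\\
\V_2\le\lambda_M(M_{22})\|z_2\|^2\quad\text{if }\Psi\le\psi_2.\label{eqn:V2hi}
\end{gather}

\paragraph{Boundedness}
Let $h_R=\lambda_M(M_{22})r$, which is less than $L$ by \refeqn{levels}. We claim that $\|z_2\|^2\ge r$ in the band $h_R\le\V_2\le L$.
\begin{itemize}
\item If $\Psi\le\psi_2$, this follows from \refeqn{V2hi}.
\item If $\psi_2<\Psi\le1$, then $\|e_R\|^2>\psi_2(2-\psi_2)>r$.
\item If $\Psi>1$, then $\Psi\ge2-\|e_R\|^2$. As $M_{21}$ is positive-definite, $\V_2\ge k_R(\Psi-\frac12\|e_R\|^2)\ge k_R(2-\frac32\|e_R\|^2)$. Thus $\V_2\le L$ gives $\|e_R\|^2\ge r$.
\end{itemize}
By \refeqn{V2lo}, $y$ is bounded in the band. Hence \refeqn{V2dot} gives $\dot\V_2\le-\epsilon_R/(1+y)\le-\eta_R$ there, for a constant $\eta_R>0$. Consequently $\V_2$ stays below $L$, and
\begin{align}
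\V_2(t)\le h_R\quad\text{for all }t\ge T_1\triangleq L/\eta_R.\label{eqn:T1}
\end{align}
Together with \refeqn{V2lo}, this proves the proposition.

For solutions that avoid \refeqn{bad}, the third case is immediate. The argument then holds with $L$ replaced by any constant greater than $h_R$ and $\V_2(0)$.

\subsection{Proof of Proposition \ref{prop:pos}}\label{app:pos}
\setcounter{paragraph}{0}

By \refeqn{c1} and \refeqn{gain}, the matrices $M_{11},W_1,W$ have positive diagonal entries and determinants, so they are positive-definite. Since $\lambda_m(W)\le\lambda_m(W_2)$, condition \refeqn{eps} implies \refeqn{epsR} with $\psi_2=\psi_1$. Thus \refeqn{T1} holds, with $h_R\le\hi\epsilon_R/\lambda_m(W)$.

On $y\ge0$, the function $y/(1+y^{\tau+1})$ is less than one and vanishes at infinity. Write its maximum as $1-2\eta/\epsilon_x$, where $0<\eta<\epsilon_x/2$, and set
\begin{align}
h=\frac{\hi\,(\epsilon_x+\epsilon_R-\eta)}{\lambda_m(W)},\quad\text{so that}\quad h_R<h<\lo\beta.\label{eqn:h}
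\end{align}
For $t\ge T_1$, \refeqn{V2lo} gives $2\Psi<\beta<\alpha^2<2\psi_1$. Hence $\Psi<\psi_1$ and $\|e_R\|\le\alpha$. In parts a) and b), we take $t\ge T_1$.

\paragraph{Translational Error Dynamics}
By \refeqn{f}, the thrust vector $-fRe_3$ is the orthogonal projection of $A$ onto $Re_3$. Writing it as $A+X$, we obtain from \refeqn{trans} and \refeqn{A}
\begin{align}
m\dot e_v=-k_xe_x-k_ve_v+\Delta_x+\mu_x+X.\label{eqn:ev}
\end{align}
The Pythagorean theorem and Proposition~\ref{prop:err}(i),(ii) give
\begin{align*}
\|X\|^2=\|A\|^2\big(1-(e_3\cdot Qe_3)^2\big)\le\|A\|^2\|e_R\|^2,
\end{align*}
and $\|A\|\le k_x\|e_x\|+k_v\|e_v\|+B+\delta_x$. Let $z_1=[\|e_x\|,\|e_v\|]^T$ and
\begin{align}
\V_1=\tfrac12m\|e_v\|^2+\tfrac12k_x\|e_x\|^2+c_1e_x\cdot e_v.\label{eqn:V1}
\end{align}
Apply Lemma~\ref{lem} with $(q,w,\Phi,N)=(e_x,e_v,\frac12\|e_x\|^2,mI)$. Expand the bound $e_B\cdot X\le(\frac{c_1}{m}\|e_x\|+\|e_v\|)\|A\|\|e_R\|$, and use $\|e_R\|\le\alpha$ in the three terms with coefficients $c_1k_x/m$, $c_1k_v/m$, and $k_v$. The result is
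\begin{align}
\dot\V_1&\le-z_1^TW_1z_1+k_x\|e_R\|\|e_x\|\|e_v\|\nonumber\\
&\quad+(B+\delta_x)\|e_R\|\big(\tfrac{c_1}{m}\|e_x\|+\|e_v\|\big)+(\epsilon_x-2\eta).\label{eqn:V1dot}
\end{align}
Also, by \refeqn{V1}, \refeqn{V2lo}, and \refeqn{V2hi},
\begin{align}
\lo\|z_i\|^2\le\V_i\le\hi\|z_i\|^2,\qquad i=1,2.\label{eqn:Vb}
\end{align}

\paragraph{The Quotient}
Since $0<h-h_R\le h-\V_2\le h$, the quotient $\rho=\V_1/(h-\V_2)$ is well defined. Suppose that $\rho\ge1$, and let $\zeta=z_1/\sqrt\rho$. Then $\V_1/\rho+\V_2=h$, so \refeqn{Vb} gives
\begin{align}
h/\hi\le\|\zeta\|^2+\|z_2\|^2\le h/\lo<\emax^2.\label{eqn:shell}
\end{align}
Divide \refeqn{V1dot} by $\rho$. Its first line is homogeneous of degree two in $z_1$, and its second line consists of nonnegative terms of lower degree. As $\rho\ge1$, it follows that $\dot\V_1/\rho$ is at most the right-hand side of \refeqn{V1dot} with $z_1$ replaced by $\zeta$. The first entry of $\zeta$ is less than $\emax$ by \refeqn{shell}, so
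\begin{align*}
\dot\V_1/\rho\le-\zeta^TW_1\zeta+\zeta^TW_{12}z_2+\epsilon_x-2\eta.
\end{align*}
Adding \refeqn{V2dot}, and using the definition of $W$, \refeqn{shell}, and \refeqn{h}, we find
\begin{align*}
\dot\V_1/\rho+\dot\V_2&\le-\lambda_m(W)(\|\zeta\|^2+\|z_2\|^2)+\epsilon_x+\epsilon_R-2\eta\\
&\le-\eta.
\end{align*}
Therefore
\begin{align}
\dot\rho=\frac{\dot\V_1+\rho\dot\V_2}{h-\V_2}\le-\frac{\eta}{h}\,\rho\qquad\text{whenever }\rho\ge1.\label{eqn:rhodot}
\end{align}

\paragraph{Boundedness}
From \refeqn{rhodot}, for all $t\ge T_1$,
\begin{align*}
\frac{\V_1(t)}{h}\le\rho(t)\le\max\Big\{1,\;\frac{\V_1(T_1)}{h-h_R}\,e^{-\eta(t-T_1)/h}\Big\}.
\end{align*}
On $[0,T_1]$, equation \refeqn{ev} still holds, with $\|X\|\le\|A\|$, so its right-hand side grows at most linearly in $z_1$. By Gr\"onwall's inequality, $\V_1$ is bounded on $[0,T_1]$ in terms of $\|z_1(0)\|$, $T_1$, and the parameters. Hence, uniformly over bounded sets of admissible initial errors, the errors are bounded for all time and $\rho\le1$ after a finite time. Finally, $\rho\le1$ means that $\V_1+\V_2\le h<\lo\beta$, which gives \refeqn{uub} by \refeqn{Vb}.

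\end{document}
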